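# Task abstractions in fast-gated linear networks persist above a sharp weight-decay threshold and are lost below it

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that moves between recurring tasks benefits from keeping one module for each. Simulations show that such modules form in linear networks whose gates are fast, nonnegative and normalized. Whether they must form, and whether they last, has remained open. Here we study any number of tasks, with one path per task and nonnegativity imposed exactly. In the limit of fast gates, we prove that every periodic curriculum recovers orthonormal teachers from generic small initial weights. For arbitrary linearly independent unit teachers, we then compute a critical weight decay in the same limit. Above it, specialization persists forever, and below it, specialization is unstable. The threshold is zero exactly when all pairs of teachers are equally correlated and every switch occurs as often as its reverse. Both conditions are automatic for two tasks. For an odd number of orthonormal tasks in cyclic order, with no decay, the limiting dynamics erase all time-averaged task selectivity while switching stays fast. Finally, we consider gates on the simplex, of any speed, with no decay. A network started at the teachers with equal gates remains bounded under every two-task curriculum, but diverges almost surely under irreducible Markov switching among three or more tasks.

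## 1 Introduction

People and animals return to familiar tasks without relearning them. One explanation is that slow synapses store a module for each task, while fast neural activity selects the module that is needed. Sandbrink et al. (2024) gave this idea a minimal form in their Neural Task Abstraction (NTA) model. Linear students are mixed by scalar gates, and both follow gradient descent on a blocked curriculum with no task labels. In simulations, each student comes to match one teacher, and the gates come to indicate the current task.

Those authors explain this outcome by a feedback loop, which they analyze for two tasks: specialized students speed up the gates, and fast gates shield the students. The shielding is incomplete, because every switch moves the weights slightly. A theory of lasting abstractions must therefore show that the specialized state is reached, and must determine whether these movements cancel or accumulate.

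We address both questions for linearly independent unit teachers, one path per task, and exactly nonnegative gates. The first three results concern periodic curricula and sufficiently fast gates.

- We **prove that task abstractions emerge** from generic small weights, for any number of orthonormal teachers (Theorem 1).
- We **find the exact weight decay needed to keep them** (Theorem 4) and **classify the cases in which this threshold is zero** (Theorem 5). Beyond two tasks, these cases are exceptional.
- We **derive the effective dynamics of the drift** (Theorem 3) and **separate flexibility from modularity**. With three orthonormal tasks in cyclic order and no decay, the students keep exchanging roles while the network continues to switch quickly (Theorem 6).
- We **show that two tasks are special at every gate speed**. With simplex gates and no decay, weights started at the teachers with equal gates stay bounded for two tasks. For three or more, they diverge almost surely under irreducible Markov switching (Theorem 7).

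## 2 Related work

The closest work is Sandbrink et al. (2024), who solve a single switch between two already specialized students under a symmetry assumption. They build on analyses of linear networks with prescribed gates (Saxe et al., 2022) and with parallel pathways (Shi et al., 2022). Schug et al. (2024) give conditions under which fitting the data identifies the underlying modules. More recently, Candocia et al. (2026) prove convergence of gradient EM for linear experts gated by input clusters, and Xu et al. (2026) show that softmax routing concentrates only transiently when trainable experts share one target. Our inputs carry no information about the task, and the target never stops changing.

NTA can also be read as online matrix factorization. Convergence results for that problem solve for the code before each weight update (Mairal et al., 2010; Lyu et al., 2020). This removes the lag of the gates, which causes the drift studied here.

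Several of our tools are established. Balance laws for unconstrained gradient flow appear in Du et al. (2018), and Marcotte et al. (2023) study them through Lie algebras. Tao (2026) describes factorized gradient flow by an indefinite orthogonal group. Task order has been studied through Lie brackets (Rukhovich et al., 2025) and cycles of the task graph (Wang, 2026), and sampling noise is known to rotate representations (Pashakhanloo and Koulakov, 2023). Motion proportional to an enclosed area is a geometric phase (Shapere and Wilczek, 1989). Our limit equation is a projected dynamical system (Dupuis and Nagurney, 1993). The new results concern how these effects interact with nonnegative gates, which can either block the drift or make it irreversible.

## 3 Approach

### 3.1 Setting

There are $M\ge2$ linear teachers. For white inputs, the expected squared error between two linear maps is their squared Frobenius distance, so we flatten each map into a vector. The teachers $y_1,\dots,y_M\in\mathbb R^D$ are linearly independent unit vectors. They form the columns of $Y$ and have correlations $\rho_{pq}=\langle y_p,y_q\rangle$. Matrix norms and inner products are Frobenius.

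The target $y(t)$ is the teacher of the current task. Except in Section 8, the curriculum is *periodic*: it repeats a finite list of blocks, of fixed positive lengths, in which every task appears. Its period is $T$, and $N_{ab}$ counts the switches from $a$ to $b$ per period. A sum over $a\to b$ runs over these switches with multiplicity.

### 3.2 Model

The students $w_1,\dots,w_M$ are the columns of $W$. With gates $c\in\mathbb R^M$, the error is $\varepsilon=y(t)-Wc$ and the loss is

$$\tfrac12|\varepsilon|^2+R(c)+\tfrac\gamma2\|W\|^2,\qquad R(c)=\begin{cases}\frac\lambda2(\mathbf 1^\top c-1)^2,&c\ge0,\\+\infty,&\text{otherwise.}\end{cases}$$

We allow any $\lambda\in(0,\infty]$, where $\lambda=\infty$ confines the gates to the probability simplex. The gates start in the simplex. We measure time in units of the weight timescale $\tau_w$ and put $\kappa=\tau_c/\tau_w$, where $\tau_c$ is the gate timescale. Gradient flow is

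$$\dot W=\varepsilon c^\top-\gamma W,\qquad \kappa\dot c=W^\top\varepsilon+\mu-\nu\mathbf 1. \tag{1}$$

Here $\nu\mathbf 1-\mu\in\partial R(c)$. The force $\mu\ge0$ enforces nonnegativity and satisfies $\mu_pc_p=0$. The scalar $\nu$ equals $\lambda(\mathbf 1^\top c-1)$, or is a Lagrange multiplier when $\lambda=\infty$.

This is the NTA model with $L^1$ normalization, with its hinge penalty replaced by a constraint and with optional weight decay. Any solution with bounded weights has bounded $\mu$, so it also solves the hinge version once the hinge coefficient is large enough.

We write $\gamma=\kappa g$ with $g\ge0$ fixed. Except in Section 8, positive constants $C,\beta$ do not depend on $\kappa$. They may depend on the teachers, the curriculum, $\lambda$ and $g$. The time since the latest switch is $t'$.

## 4 Task abstractions emerge for any number of tasks

**Theorem 1 (emergence).** *Let the teachers be orthonormal. Let $W(0)=\sigma W^0$, where each row of $Y^\top W^0$ has distinct entries. For every sufficiently small fixed $\sigma>0$, the students can be relabeled so that*

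$$\limsup_{\kappa\to0}\|W(t)-Y\|\le Ce^{-\beta t}\qquad\text{for all }t\ge0.$$

A Gaussian $W^0$ meets the assumption almost surely. The proof (Appendix A.2) shows why blocks help. Within one block, a student grows far beyond the initial scale. It is then a poor match for any new task, so the next new task recruits an unused student.

By a diagonal argument, there are period starts $t_\kappa$ with $\kappa t_\kappa\to0$ and $W(t_\kappa)\to Y$. For orthonormal teachers, the results of Sections 5–7 therefore also describe training from small weights.

## 5 Mechanisms of drift

### 5.1 Nonnegativity acts as a ratchet

**Lemma 2.** *If $\gamma=0$, then for every $\kappa$, every curriculum and all $p\ne q$,*

$$\frac d{dt}\Big(|w_p-w_q|^2-\kappa(c_p-c_q)^2\Big)=2(c_p\mu_q+c_q\mu_p)\ge0.$$

*Proof.* By (1), the terms containing $\varepsilon$ cancel, leaving $-2(c_p-c_q)(\mu_p-\mu_q)$. Now use $c_p\mu_p=c_q\mu_q=0$. ∎

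When $\mu=0$, this is the usual balance law. Whenever the constraint holds a gate at zero, the students are pushed apart, and later training can undo only $O(\kappa)$ of the squared distance gained. This helps while the students are too close together. It also makes overshooting the teachers irreversible.

### 5.2 Reduction to effective dynamics

The gates alone can solve every task exactly when the weights lie in

$$\mathcal K=\{Z=Y\Gamma^{-1}:\ \Gamma\text{ invertible},\ \Gamma\ge0,\ \mathbf 1^\top\Gamma=\mathbf 1^\top\}.$$

These are the student simplices that contain all the teachers. The column $\Gamma_m$ of $\Gamma=\Gamma(Z)$ is the gate pattern for task $m$. Full specialization is the corner $Z=Y$, $\Gamma=I$. The tangent cone is

$$\mathcal T(Z)=\{-ZH\Gamma^{-1}:\ \mathbf 1^\top H=0,\ H_{qm}\ge0\text{ wherever }\Gamma_{qm}=0\}.$$

The normal cone $\mathcal N(Z)$ consists of the matrices whose inner product with every element of $\mathcal T(Z)$ is nonpositive.

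With the weights frozen at $Z\in\mathcal K$, a switch $a\to b$ moves the gates along the *switch path*

$$\frac{dc^{ab}}{dr}\in Z^\top(y_b-Zc^{ab})-\partial R(c^{ab}),\qquad c^{ab}(0)=\Gamma_a,$$

which converges exponentially to $\Gamma_b$. Over a period, these paths form a closed loop. Their mean force on the weights, without and with decay, is

$$F(Z)=\frac1T\sum_{a\to b}\int_0^\infty(y_b-Zc^{ab})(c^{ab})^\top dr,\qquad f(Z)=F(Z)-gZ.$$

**Theorem 3 (effective dynamics).** *For every $Z_0\in\mathcal K$, there is a unique locally Lipschitz curve $Z:[0,\infty)\to\mathcal K$ with $Z(0)=Z_0$ and*

$$Z'(s)\in f(Z)-\mathcal N(Z)\quad\text{almost everywhere.} \tag{2}$$

*If $W(0)\to Z_0$ as $\kappa\to0$, then $W(s/\kappa)\to Z(s)$ uniformly on every interval $[0,S]$. With constants also depending on $S$ and $Z_0$, for small $\kappa$,*

$$|\varepsilon(t)|\le C(e^{-\beta t'/\kappa}+\kappa)\qquad\text{for }C\log(1/\kappa)\le t\le S/\kappa. \tag{3}$$

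The weights can thus move a distance of order one in order $1/\kappa$ periods. Throughout this motion, the network adapts to each switch on the fast timescale.

## 6 A sharp threshold decides whether abstractions last

For $p\ne q$, let $B_{pq}$ measure how strongly switching pushes student $p$ away from teacher $q$ at the specialized state. Define

$$B_{pq}=\langle F(Y)e_p,\,y_p-y_q\rangle,\qquad g_c=\max_{p\ne q}\frac{B_{pq}}{1-\rho_{pq}}.$$

**Theorem 4 (threshold).** *The following hold for all sufficiently small $\kappa$, with $\delta,S>0$ independent of $\kappa$.*

1. *If $g>g_c$, there is $\delta$ such that every trajectory starting within $\delta$ of $Y$ satisfies*
$$\|W(t)-Y\|\le C\kappa,\qquad |c(t)-e_m|\le C(e^{-\beta t'/\kappa}+\kappa)$$
*for all sufficiently large $t$, where $m$ is the current task.*
2. *If $g<g_c$, there are $\delta,S$ such that no trajectory stays within $\delta$ of $Y$ for a time $S/\kappa$.*
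3. *If $g=0<g_c$ and $W(0)\to Y$, the loss of specialization is permanent. For each fixed $s>0$ there is $\delta$ such that $W(t)$ is at least $\delta$ from every column permutation of $Y$ at all times $t\ge s/\kappa$.*

The threshold has a geometric meaning. Along a switch path at $Y$, we have $\langle\varepsilon,y_p-y_q\rangle=c_p'-c_q'-\mu_p+\mu_q$. Multiplying by $c_p$ and integrating around the loop gives

$$TB_{pq}=-\oint c_p\,dc_q+\sum_{a\to b}\int_0^\infty c_p\mu_q\,dr. \tag{4}$$

The first term is a signed area enclosed by the gates, and the second is the ratchet. We can say exactly when both vanish.

**Theorem 5 (classification).** *We always have $g_c\ge0$. Equality holds if and only if all correlations $\rho_{pq}$ with $p\ne q$ are equal and $N_{pq}=N_{qp}$ for all $p,q$. Whenever the correlations have a common value $\rho$,*

$$g_c=\frac{\max_{p,q}|N_{pq}-N_{qp}|}{2T(1-\rho)}.$$

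Two tasks always meet both conditions. With three or more, generic teachers violate the first, and the cyclic order $1\to2\to\dots\to M\to1$ violates the second.

For orthonormal teachers, Theorems 1, 4 and 5 cover training from initialization onward. The abstractions form, and their fate depends on which side of

$$\gamma_c=\frac{\tau_c}{2}\times\big(\text{largest net rate of switches from one task to another}\big)$$

the weight decay lies. The rate is measured in the original time units. This leading-order threshold depends on neither $\tau_w$ nor $\lambda$.

## 7 Cyclic curricula dissolve the modules while switching stays fast

We next follow the effective dynamics far from the specialized state.

**Theorem 6 (dissolution).** *Take $M\ge3$ orthonormal teachers in cyclic order, $g=0$ and $Z(0)=Y$. The solution of (2) is bounded. If $M$ is odd, then as $S\to\infty$,*

$$\frac1S\int_0^S\Gamma(Z(s))\,ds\to\frac{\mathbf 1\mathbf 1^\top}M,\qquad \frac1S\int_0^SZ(s)\,ds\to Y\frac{\mathbf 1\mathbf 1^\top}M.$$

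*If $M$ is even, the average of $\Gamma_{pm}$ converges to a value depending only on the parity of $p-m$. For $M=3$ and $s\ge s_*=(4+16\pi/\sqrt{27})T$,*

$$\Gamma_{pm}=\frac13\left[1+\cos\left(\frac\pi3+\frac{\sqrt3\,(s-s_*)}{32T}+\frac{2\pi(p-m)}3\right)\right].$$

With three tasks, no gate exceeds $2/3$ after time $s_*$, and each student favors every task in turn. The error bound (3) still holds. Rapid switching is therefore compatible with having no stable modules. Reaching this state takes about $13.7/\kappa$ periods, so short simulations can miss it.

## 8 Two tasks are special at every gate speed

Our last result needs no separation of timescales.

**Theorem 7 (boundedness and divergence).** *Let $\lambda=\infty$ and $\gamma=0$, and let $\kappa>0$ be arbitrary. Start from $W(0)=Y$ and $c(0)=\mathbf 1/M$.*

1. *If $M=2$, then under every curriculum, $|w_p(t)-y_p|\le\kappa/|y_1-y_2|$ for all $t$ and $p$.*
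2. *If $M\ge3$ and the task follows an irreducible continuous-time Markov chain, then $\max_{p,q}|w_p(t)-w_q(t)|\to\infty$ almost surely.*

*In the second setting, from an arbitrary initial state, almost surely either this divergence occurs or $c(t)\to\mathbf 1/M$.*

Between contacts with the constraint, the centered students and gates move by Lorentz transformations within the teachers' affine hull. If the hull has dimension at least two, some sequence of tasks can always drive a gate back to the constraint. Random switching keeps producing such sequences, and Lemma 2 retains the effect of each.

## 9 Conclusions and future work

Fast nonnegative gates suffice to discover any number of orthonormal tasks. Keeping the modules is a separate problem, which the two-task case hides. Beyond two tasks, switching generically exerts a net force on the modules, and we have computed the weight decay that holds them in place. For equally correlated tasks, the theory predicts that the decay required grows with the imbalance between forward and backward switches.

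Several questions remain. We prove emergence only for orthonormal teachers, taking the fast-gate limit at a fixed initial scale. Theorem 4 does not decide the critical case $g=g_c$, and Theorem 7 gives no rate of divergence. Sampling noise, $L^2$ normalization and nonlinear students are not treated.

# Appendix

### Overview

Appendix A.1 collects basic bounds. Appendix A.2 proves emergence, and A.3 derives the effective dynamics. Appendices A.4 and A.5 establish the threshold and its classification. Appendix A.6 treats cyclic curricula, and A.7 treats arbitrary gate speeds.

## A Proofs of the results in the main text

### A.1 Basic bounds

Within a block, (1) is the subgradient flow of a proper lower semicontinuous convex function plus a smooth function. It therefore has a unique locally Lipschitz local solution (Brézis, 1973).

We have $\langle Wc,\varepsilon\rangle\le1/4$, so $\frac d{dt}\|W\|^2\le1/2$. For finite $\lambda$,

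$$\tfrac\kappa2\tfrac d{dt}|c|^2\le\tfrac14-\lambda(\mathbf 1^\top c-1)\mathbf 1^\top c.$$

Since $\mathbf 1^\top c\ge|c|$, the gates stay bounded by a constant depending only on $\lambda$. Solutions are thus global. Appendices A.3 and A.4 use only this bound on the initial gates, so their results can be restarted at any period start.

Almost everywhere on $\{c_q=0\}$, we have $\dot c_q=0$ and hence $\mu_q=\nu-\langle\varepsilon,w_q\rangle$. For $\lambda=\infty$, $\nu$ is the average of $\langle\varepsilon,w_p\rangle$ over the active gates. In all cases,

$$|\mu|\le C(1+\|W\||\varepsilon|). \tag{5}$$

### A.2 Each new task recruits an unused student

We prove Theorem 1.

**Instantaneous gates.** Let $\phi_t(c)=\frac12|y(t)-W(t)c|^2+R(c)$. On a bounded time interval, $W$ is Lipschitz uniformly in $\kappa\le1$, and the minimizers of $\phi_t$ are uniformly bounded. For any fixed $c^\circ$, convexity gives

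$$\tfrac\kappa2\tfrac d{dt}|c-c^\circ|^2\le\phi_t(c^\circ)-\phi_t(c).$$

Divide the blocks into intervals of length about $\sqrt\kappa$. On each, let $c^\circ$ be a minimizer at the left endpoint. Summing gives $\int(\phi_t(c)-\min\phi_t)\,dt=O(\sqrt\kappa)$.

Along a subsequence, $W$ converges uniformly and $c$ converges weakly in $L^2$. By lower semicontinuity, the limiting gates are minimizers almost everywhere. All minimizers have the same error $\varepsilon^*$, and $\phi_t(c)-\min\phi_t\ge\frac12|\varepsilon-\varepsilon^*|^2$. Hence $\varepsilon$ converges strongly, and every limit solves

$$\dot W=\varepsilon c^\top,\qquad c\in\arg\min\phi_t. \tag{6}$$

It suffices to show that (6) has a unique solution from $\sigma W^0$, which converges exponentially to $Y$. By the optimality conditions, every minimizer is supported on the indices that maximize $\langle\varepsilon,w_p\rangle$.

**The first period.** Number the tasks by first appearance. Relabel the students greedily so that $\langle y_m,w^0_m-w^0_q\rangle>0$ for $q>m$. We claim that after blocks containing tasks $1,\dots,k$,

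$$w_p=\xi_py_p+O(\sigma)\quad(p\le k),\qquad w_q=\sigma w_q^0\quad(q>k),$$

with constants $\xi_p\in(0,1)$.

Let the next task be $m$. Put $k'=\max(k,m)$, and set $\xi_m=0$ if $m$ is new. Consider first the subnetwork of students $1,\dots,k'$. At $\sigma=0$, its columns $\xi_py_p$ are affinely independent. Its gate objective is therefore strongly convex on its domain, and (6) is locally a Lipschitz ODE. The solution is

$$c=xe_m,\qquad w_m=\xi y_m,\qquad x=\frac{\xi+\lambda}{\xi^2+\lambda},\qquad\dot\xi=x(1-x\xi)>0,$$

with $x=1$ if $\lambda=\infty$. The other gates satisfy their optimality conditions because $\nu=\xi(1-x\xi)\ge0=\langle\varepsilon,w_p\rangle$. The block ends with $\xi\in(0,1)$. For small $\sigma$, the weights and gates of the subnetwork stay within $O(\sigma)$ of this solution.

We check that each student $q>k'$ is strictly inactive. If $m$ has appeared before, then $\langle\varepsilon,w_m-w_q\rangle=\xi(1-x\xi)+O(\sigma)>0$. If $m$ is new and the block starts at $t_0$, then

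$$w_m(t)-w_q=\sigma(w^0_m-w^0_q)+\int_{t_0}^tc_m\varepsilon.$$

Throughout the block, $\varepsilon$ is within $O(\sigma)$ of a multiple of $y_m$ whose coefficient is bounded below by a positive constant. The first term therefore has positive inner product with $\varepsilon(t)$, and the second has nonnegative inner product.

These strict inequalities persist near the trajectory. There the full gate problem has the same unique minimizer as the subnetwork. This proves the claim and uniqueness.

**Later periods.** Consider the trajectory on which only gate $m$ is active during task $m$. Write $w_m=\xi y_m+v$ with $v\perp y_m$. During that task,

$$x=\frac{\xi+\lambda}{|w_m|^2+\lambda},\qquad\dot\xi=x\,\frac{|v|^2+\lambda(1-\xi)}{|w_m|^2+\lambda},\qquad\dot v=-x^2v.$$

The ratio $\chi=|v|/(1-\xi)$ starts at $O(\sigma)$ and obeys

$$\dot\chi=\chi x\,\frac{\chi|v|-\xi}{|w_m|^2+\lambda}\le0.$$

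For $\lambda=\infty$, these formulas hold as limits. Thus $\chi=O(\sigma)$ forever, and $\xi$ increases exponentially to $1$. Moreover, $\varepsilon=(1-x\xi)(y_m+O(\sigma))$ with $1-x\xi>0$, so $\langle\varepsilon,w_m-w_q\rangle>0$ for every $q\ne m$. This trajectory is therefore the unique solution of (6). ∎

### A.3 Derivation of the effective dynamics

We prove Theorem 3.

**Geometry.** The set $\mathcal K$ is closed, and $|Zu|\ge\sigma_{\min}(Y)|u|/\sqrt M$ on it because $\|\Gamma\|\le\sqrt M$. Let $d(W)$ be the distance to $\mathcal K$. There is $\alpha>0$ such that $W^\top W\succeq\alpha I$ whenever $d(W)$ is small.

We work in a fixed ball, on whose radius constants may depend. There $\Gamma$ and $\Gamma^{-1}$ are bounded and Lipschitz on $\mathcal K$. For $X,Z\in\mathcal K$ and $H=\Gamma(X)-\Gamma(Z)$, we have $X-Z=-XH\Gamma(Z)^{-1}$. This is within $O(\|X-Z\|^2)$ of $\mathcal T(Z)$, so

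$$\langle V,X-Z\rangle\le C\|V\|\|X-Z\|^2\qquad(V\in\mathcal N(Z)). \tag{7}$$

Conversely, a bound $\langle V,X-Z\rangle\le C\|X-Z\|^2$ for all nearby $X\in\mathcal K$ implies $V\in\mathcal N(Z)$. To see this, test it on $X=Y(\Gamma+tH)^{-1}$ as $t\downarrow0$.

**Uniqueness.** By strong convexity, switch paths converge at rate $\alpha$ and depend on $Z$ in a Lipschitz way, uniformly in $r$. Splitting the integral defining $F$ at a logarithmic time gives

$$\|F(X)-F(Z)\|\le Cx\log(e+1/x),\qquad x=\|X-Z\|.$$

Also $\|F(Z)\|\le C\|Z\|$ on all of $\mathcal K$. Wherever a solution of (2) is differentiable, $\pm Z'\in\mathcal T(Z)$. Hence, almost everywhere,

$$\langle f(Z),Z'\rangle=\|Z'\|^2. \tag{8}$$

Solutions thus satisfy $\|Z'\|\le C\|Z\|$, which bounds them on $[0,S]$. By (7), the distance $x$ between two solutions obeys $(x^2)'\le Cx^2\log(e+1/x)$. Osgood's criterion gives uniqueness.

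**Optimal gates.** For small $d(W)$, let $c_m^*(W)$ be the optimal gates for task $m$, with error $\varepsilon_m^*(W)$. Both are Lipschitz in $W$. We need two estimates:

$$C^{-1}d(W)\le\sum_m|\varepsilon_m^*|\le Cd(W), \tag{9}$$

$$\langle\varepsilon_m^*c_m^{*\top},W-X\rangle\le-|\varepsilon_m^*|^2+C|\varepsilon_m^*|\|W-X\|^2\qquad(X\in\mathcal K). \tag{10}$$

The upper bound in (9) holds because $\varepsilon_m^*$ vanishes on $\mathcal K$. For the lower bound, optimality at finite $\lambda$ gives $\lambda(\mathbf 1^\top c_m^*-1)\mathbf 1^\top c_m^*=\langle\varepsilon_m^*,Wc_m^*\rangle$. Normalizing $c_m^*$ therefore changes it by $O(|\varepsilon_m^*|)$. The normalized columns form a stochastic matrix $\tilde\Gamma$, which has bounded inverse because $W$ is near $\mathcal K$. Thus $Y\tilde\Gamma^{-1}\in\mathcal K$ lies within $O(\sum_m|\varepsilon_m^*|)$ of $W$.

For (10), put $v=\Gamma_m(X)-c_m^*$, so that $|v|\le C\|W-X\|$. Then

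$$(W-X)c_m^*=-\varepsilon_m^*+Wv+(X-W)v.$$

Since $W^\top\varepsilon_m^*\in\partial R(c_m^*)$, we have $\langle\varepsilon_m^*,Wv\rangle\le R(\Gamma_m(X))-R(c_m^*)\le0$. This proves (10).

**One period.** Let $W_n=W(nT)$, let $Z_n$ be a nearest point of $\mathcal K$, and put $d_n=d(W_n)$. Starred quantities now refer to the current task and weights.

**Lemma 8.** *There is $\theta<1$ such that, if $d_n$ and $\kappa$ are small, the weights travel a distance $O(d_n+\kappa)$ during period $n$, and*

$$|c-c^*|\le Ce^{-\alpha t'/2\kappa}+C\kappa(d_n+\kappa),\qquad d_{n+1}\le\theta d_n+C\kappa. \tag{11}$$

*If $d_{n-1},d_n=O(\kappa)$, then for every $X\in\mathcal K$ in the ball,*

$$\|W_{n+1}-X\|^2-\|W_n-X\|^2\le2\kappa T\langle f(Z_n),Z_n-X\rangle+C\kappa\|Z_n-X\|^2+C\kappa^2. \tag{12}$$

*Proof.* Put $h=d_n+\kappa$ and $u=|c-c^*|$, and let $\ell$ be the distance traveled since $nT$. Strong convexity gives

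$$\dot u\le-\alpha u/\kappa+C\|\dot W\|,\qquad\|\dot W\|\le C(|\varepsilon^*|+u+\kappa)\le C(h+\ell+u).$$

For small $\kappa$, this implies $\dot u\le-\alpha u/(2\kappa)+C(h+\ell)$. Since $u$ is bounded at each switch, $\int u\le C\kappa+C\kappa\int(h+\ell)$. Grönwall's inequality now gives $\ell\le Ch$, which also keeps $W$ near $\mathcal K$. The first bound in (11) follows, as does $\int u\le C\kappa$.

Let $I=\int|\varepsilon^*|^2dt$ over the period. Integrating (10) with $X=Z_n$ gives

$$d_{n+1}^2\le d_n^2-2I+C(h^3+\kappa h).$$

We also have $\ell\le C(\sqrt I+\kappa)$, and each task has a time at which its optimal error is at most $C\sqrt I$. By (9) and Lipschitz continuity, $d_n\le C(\sqrt I+\kappa)$. Substituting gives $d_{n+1}^2\le\theta^2d_n^2+C\kappa^2$, which completes (11).

Now suppose $d_{n-1},d_n=O(\kappa)$. Throughout the period, $W=Z_n+O(\kappa)$. At each switch $a\to b$, the gates equal $\Gamma_a(Z_n)+O(\kappa)$. By strong convexity, they remain within $O(\kappa)$ of $c^{ab}(r)$, where $r=t'/\kappa$. The difference

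$$\varepsilon c^\top-\varepsilon^*c^{*\top}-(y_b-Z_nc^{ab})(c^{ab})^\top$$

is therefore $O(\kappa)$. By (11), it is also $O(e^{-\alpha r/2}+\kappa^2)$. Integrating the smaller bound yields

$$W_{n+1}-W_n=\int\varepsilon^*c^{*\top}dt+\kappa Tf(Z_n)+O(\kappa^2\log(1/\kappa)).$$

The left side of (12) equals $2\langle W_{n+1}-W_n,Z_n-X\rangle+O(\kappa^2)$. Apply (10) to the integral. Absorb the last error using $\kappa^2\log(1/\kappa)\,x\le\kappa x^2+C\kappa^2$. ∎

**Convergence and existence.** Stop $W$ if its norm exceeds the a priori bound for (2) on $[0,S]$ by one. By Lemma 8, $d_n=O(\kappa)$ after $O(\log(1/\kappa))$ periods, during which $W$ moves by $o(1)$. Afterwards it moves by $O(\kappa)$ per period.

The stopped curves $W(s/\kappa)$ therefore have uniformly convergent subsequences, with Lipschitz limits $Z$ in $\mathcal K$. Sum (12) over any interval before stopping, pass to the limit, and differentiate. This gives

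$$\langle f(Z)-Z',X-Z\rangle\le C\|X-Z\|^2$$

for all nearby $X\in\mathcal K$. Hence $Z$ solves (2). Its a priori bound excludes stopping, and uniqueness gives convergence of the whole family. Finally, (3) follows from (9) and (11). ∎

### A.4 Stability and instability of the specialized state

We prove Theorem 4.

**Above threshold.** For $Z\in\mathcal K$ near $Y$, put $H=\Gamma(Z)-I$. Its off-diagonal entries are nonnegative, and their sum is comparable to $\|Z-Y\|$. Column $p$ of $Z-Y$ equals $\sum_{q\ne p}H_{qp}(y_p-y_q)+O(\|H\|^2)$. If $g>g_c$, continuity of $f$ gives

$$\langle f(Z),Z-Y\rangle=\sum_{p\ne q}H_{qp}\big(B_{pq}-g(1-\rho_{pq})\big)+o(\|Z-Y\|)\le-\beta\|Z-Y\|.$$

By Lemma 8, a trajectory starting within $\delta$ of $Y$ reaches $d_n=O(\kappa)$ after moving by $O(\delta+\kappa\log(1/\kappa))$. From then on, while $x_n=\|W_n-Y\|$ is small, (12) with $X=Y$ gives

$$x_{n+1}^2\le x_n^2-\beta\kappa x_n+C\kappa^2.$$

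So $x_n^2$ decreases by at least $C\kappa^2$ whenever $x_n\ge2C\kappa/\beta$. Each period moves $W$ by $O(\kappa)$. The trajectory thus stays near $Y$, reaches distance $O(\kappa)$, and remains there. The gate bound follows from (11).

**Below threshold.** Choose $p,q$ with $B_{pq}>g(1-\rho_{pq})$. Near $Y$, the matrix

$$U=Z(e_p-e_q)e_p^\top\Gamma^{-1}$$

lies in $\mathcal T(Z)$ and satisfies $\langle f(Z),U\rangle\ge\beta$. By (2), $\langle Z',U\rangle\ge\beta$, so $\|Z'\|$ is bounded below. In a small enough ball around $Y$, (8) then shows that

$$\tfrac d{ds}\langle f(Y),Z\rangle\ge\|Z'\|^2-\|f(Y)-f(Z)\|\|Z'\|$$

is bounded below by a positive constant. Every solution leaves this ball within some time $S_0$.

Suppose that, along a sequence $\kappa\to0$, trajectories of (1) stayed in the ball for time $(S_0+1)/\kappa$. Restart them after the transient in Lemma 8 and pass to a convergent subsequence. Theorem 3 then gives a solution of (2) that stays too long, a contradiction.

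**No return.** Let $g=0<g_c$ and $Z(0)=Y$. The preceding argument shows that $Z(s)\ne Y$ for small $s>0$. By Lemma 2 and Theorem 3, every edge length of the simplex $Z(s)$ is nondecreasing.

If no edge had grown by time $s$, all the simplices up to that time would be congruent to the teacher simplex and contain it. They would equal it, and continuity would force $Z\equiv Y$ on $[0,s]$. Hence the sum of squared edge lengths of $Z(s)$ strictly exceeds that of $Y$. By Lemma 2, $W(t)$ retains this excess, up to $o(1)$, for all $t\ge s/\kappa$. The sum is invariant under permuting columns, which proves the last assertion. ∎

### A.5 When the threshold vanishes

We prove Theorem 5. The area term in (4) is antisymmetric, so

$$T(B_{pq}+B_{qp})=\sum_{a\to b}\int_0^\infty(c_p\mu_q+c_q\mu_p)\,dr\ge0.$$

Thus $g_c\ge0$. If $g_c=0$, all these integrals vanish. Near the start of a path $a\to b$ we have $c_a>0$, and hence $\mu=0$.

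Let $\Sigma_a=\sum_q\rho_{qa}$. Put $\eta=0$ for finite $\lambda$ and $\eta=1/M$ for $\lambda=\infty$. Each gate $q\notin\{a,b\}$ starts at zero, so its initial velocity is nonnegative:

$$\rho_{qb}-\rho_{qa}-\eta(\Sigma_b-\Sigma_a)\ge0. \tag{13}$$

Summing over these $q$ gives $(1-(M-2)\eta)(\Sigma_b-\Sigma_a)\ge0$. Hence $\Sigma$ never decreases at a switch. By periodicity it is constant, so every inequality in (13) is an equality.

It follows that $\rho_{qa}=\rho_{qb}$ for all $q\notin\{a,b\}$. The transposition $(a\,b)$ therefore preserves $Y^\top Y$. The switches connect all tasks, so these transpositions generate all permutations. All off-diagonal correlations are thus equal.

Finally, suppose they equal $\rho$. The switch paths are then

$$c^{ab}(r)=e_b+e^{-(1-\rho)r}(e_a-e_b),$$

with $\mu=0$ and $\nu=0$. Equation (4) gives $B_{pq}=(N_{qp}-N_{pq})/(2T)$. This proves the formula and both directions of the classification. ∎

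### A.6 Solution for cyclic curricula

We prove Theorem 6. Choose coordinates with $Y=I$. Cyclic relabeling of both tasks and students preserves $\mathcal K$ and $F$. By uniqueness, $Z(s)$ is circulant, and $Z\mathbf 1=Z^\top\mathbf 1=\mathbf 1$.

**Fourier modes.** Let $\omega=e^{2\pi i/M}$. For a mode $k\in\{1,\dots,M-1\}$, write $\hat u=\sum_p\omega^{kp}u_p$ and $\widehat{Zu}=\zeta_k\hat u$. Then $\hat\Gamma_m=\omega^{km}/\zeta_k$, so $|\zeta_k|\ge1$.

Taking the polar of $\mathcal T(Z)$ in (2) gives

$$Z^\top(Z'-F)=\sum_m(\nu_m\mathbf 1-\mu^m)\Gamma_m^\top,\qquad\mu^m\ge0,\quad\langle\mu^m,\Gamma_m\rangle=0.$$

On switch paths, $Z^\top\varepsilon=c'-\mu+\nu\mathbf 1$. Therefore

$$M\bar\zeta_k\zeta_k'=\frac1T\oint\bar{\hat c}\,d\hat c-\frac1T\sum_{a\to b}\int\hat\mu\,\bar{\hat c}\,dr-\sum_m\hat\mu^m\,\overline{\hat\Gamma_m}. \tag{14}$$

The loop integral is purely imaginary. Define the total constraint force

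$$J(s)=\frac1T\sum_{a\to b}\int\mathbf 1^\top\mu\,dr+\sum_m\mathbf 1^\top\mu^m.$$

**The constraint force is integrable.** On switch paths, $\mathbf 1^\top c\ge1$. For finite $\lambda$, this follows from $(\mathbf 1^\top c)'=-(1+M\lambda)(\mathbf 1^\top c-1)+\mathbf 1^\top\mu$. Parseval's identity and $\langle\mu,c\rangle=0$ give $\sum_{k\ne0}\hat\mu\bar{\hat c}=-(\mathbf 1^\top\mu)(\mathbf 1^\top c)$. Summing the real parts of (14) yields

$$\frac M2\frac d{ds}\sum_{k\ne0}|\zeta_k|^2\ge J. \tag{15}$$

On each switch path, write $\hat c=\hat c^{\,0}+e$. Here $\hat c^{\,0}$ is the unforced solution, which traverses the segment from $\hat\Gamma_a$ to $\hat\Gamma_b$, and

$$e'=-|\zeta_k|^2e+\hat\mu,\qquad e(0)=0. \tag{16}$$

Let $A=\max_k|\zeta_k|$. The gate objective decreases along a switch path, so $|\varepsilon|\le2$, and (5) gives $|\mu|\le CA$. For a mode attaining $A$, (16) implies $|\hat c|\le C/A$. Hence (14) gives $(A^2)'\le CJ/A$ almost everywhere. Together with (15),

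$$A(s)^3-1\le C\int_0^sJ\le CA(s)^2.$$

Thus $A$ is bounded and $\int_0^\infty J<\infty$.

**The modes keep rotating.** By (16), both $\sup|e|$ and $\int|e'|\,dr$ are $O(J)$. The loop integral in (14) therefore differs by $O(J)$ from its value on the polygon with vertices $\omega^{km}/\zeta_k$. That value is $iM\sin(2\pi k/M)/|\zeta_k|^2$. Consequently,

$$\zeta_k'=i\,\frac{\sin(2\pi k/M)}{T|\zeta_k|^4}\,\zeta_k+O(J).$$

So $|\zeta_k|$ converges, and $\zeta_k'=i\Omega_k\zeta_k+o(1)+O(J)$, where $\Omega_k\ne0$ unless $2k=M$. For $2k\ne M$, integration shows that the time average of $\zeta_k$ tends to zero. The same argument applies to $1/\zeta_k$. If $2k=M$, the mode converges. Fourier inversion gives the stated averages.

**Three tasks.** Write $\zeta_1=Ae^{i\varphi}$. On $\mathbf 1^\perp$ we have $Z^\top Z=A^2I$, so the switch paths are straight and $F$ has multiplier $i\sqrt3\,\zeta_1/(2TA^4)$. Also,

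$$\Gamma_{pm}=\tfrac13\big[1+\tfrac2A\cos(\varphi+2\pi(p-m)/3)\big].$$

Nonnegativity says that $\zeta_1$ avoids the open unit discs centered at $-1$ and $e^{\pm i\pi/3}$. On these matrices, the Frobenius metric is a multiple of the Euclidean metric in $\zeta_1$. Hence (2) restricts to a projected system in the plane, whose solution is unique by the argument of A.3.

From $\zeta_1=1$, the field points into the disc centered at $e^{i\pi/3}$. The solution slides along its boundary $A=2\cos(\varphi-\pi/3)$. Projecting the field onto this circle gives $\varphi'=\sqrt3/(8TA^2)$. The solution reaches $A=2$ at time

$$\frac{32T}{\sqrt3}\int_0^{\pi/3}\cos^2\psi\,d\psi=s_*.$$

The whole circle $A=2$ is feasible, so the solution then rotates freely with $\varphi'=\sqrt3/(32T)$. ∎

### A.7 Boundedness and divergence at arbitrary gate speed

We prove Theorem 7.

**Two tasks.** The students stay on the line through the teachers. Use a coordinate with $\ell=y_1-y_2>0$, and put $v=w_1-w_2$ and $z=c_1-c_2$. By Lemma 2, $Q=v^2-\kappa z^2$ is nondecreasing from $\ell^2$. Thus $v=\sqrt{Q+\kappa z^2}\ge\ell$. Define

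$$u=w_1+\frac\kappa2\int_z^1\frac{1+\xi}{\sqrt{Q+\kappa\xi^2}}\,d\xi.$$

Using $\dot Q\ge0$ and $\kappa\dot z=v\varepsilon+\mu_1-\mu_2$, we obtain

$$\dot u\le c_1\varepsilon-c_1\kappa\dot z/v=c_1\mu_2/v.$$

At almost every time with $\mu_2>0$, we have $z=1$ and $\dot z=0$. Then $\varepsilon>0$, so $u=w_1<y_1$. Therefore

$$w_1\le u\le\max(u(0),y_1)\le y_1+\kappa/\ell.$$

Symmetrically, $w_2\ge y_2-\kappa/\ell$. Combining these bounds with $v\ge\ell$ proves the first assertion.

**A monotone quantity.** Let $M\ge3$. Let $\mathcal H$ be the teachers' affine hull and $\mathcal H_0$ its direction space. Decompose

$$w_p=b+v_p+n_p,\qquad b\in\mathcal H,\quad v_p\in\mathcal H_0,\quad\textstyle\sum_pv_p=0,\quad n_p\perp\mathcal H_0.$$

Put $z=c-\mathbf 1/M$ and $\bar n=\frac1M\sum_pn_p$. The error normal to $\mathcal H_0$ is $\varepsilon_\perp=-\sum_pc_pn_p$, and $\frac d{dt}\sum_p|n_p|^2=-2|\varepsilon_\perp|^2$. Summing Lemma 2 over pairs then shows that

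$$\Psi=\sum_p|v_p|^2-\kappa|z|^2-M|\bar n|^2\quad\text{satisfies}\quad\dot\Psi=\frac2M\mathbf 1^\top\mu+2|\varepsilon_\perp|^2\ge0.$$

This remains true for any measurable target $y(t)$ in the teachers' convex hull.

**Lemma 9.** *From every state with $(v,z)\ne0$, some such target path strictly increases $\Psi$ in finite time.*

*Proof.* Suppose not. Then $\mu=0$ and $\varepsilon\in\mathcal H_0$ along every target path, so

$$\dot v_p=z_p\varepsilon,\qquad\kappa\dot z_p=\langle v_p,\varepsilon\rangle,\qquad\dot b=\varepsilon/M.$$

All the vectors $(v_p,\sqrt\kappa z_p)$ are transported from their initial values by one element $\Lambda$ of the connected Lorentz group $G=SO^+(M-1,1)$:

$$\dot\Lambda=\kappa^{-1/2}\begin{pmatrix}0&\varepsilon\\\varepsilon^\top&0\end{pmatrix}\Lambda,\qquad\dot b=\varepsilon/M. \tag{17}$$

The output is $o=b+\sum_pz_pv_p$. Let $\mathcal O$ be the relative interior of the teachers' convex hull. The set $\mathcal U=\{(\Lambda,b):o\in\mathcal O\}$ is diffeomorphic to $G\times\mathcal O$, and so is connected. Holding the target at the mean teacher brings the system into $\mathcal U$, because then $\dot\varepsilon=-(|c|^2I+\kappa^{-1}\sum_pv_pv_p^\top)\varepsilon$ and $|c|^2\ge1/M$.

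Regard (17) as a family of vector fields indexed by constant $\varepsilon\in\mathcal H_0$. Their first brackets give all rotations, with no translation component. Since $\dim\mathcal H_0\ge2$, a further bracket gives all boosts, again with no translation. Subtracting these from the original fields gives all translations. The brackets thus span every tangent space.

The Chow–Rashevskii theorem states that, on a connected manifold, such a family joins any two points by finitely many integral curves, run forward or backward (Montgomery, 2002). Apply it on $\mathcal U$. Along the resulting path, $o$ stays in a compact subset of $\mathcal O$. If we traverse the path slowly enough, $\varepsilon$ is small and $y=o+\varepsilon$ is an admissible target. Every point of $\mathcal U$ is therefore reachable.

The Lorentz orbit of a nonzero vector has unbounded last coordinate. Some reachable state thus has $|z_p|>1$, which is impossible in the simplex. ∎

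**Random switching.** On a finite interval, solutions depend continuously on the initial state and on the target path in its weak-* topology. Indeed, they are uniformly Lipschitz by (5), and (1) is affine in the target. Uniform limits therefore solve the limiting equation, whose solution is unique.

Rapid switching among the teachers approximates any target path in this topology. An irreducible Markov chain gives positive probability to every neighborhood of such a switching path, because it can pass through intermediate tasks arbitrarily quickly.

Now take a compact set of states disjoint from $\{(v,z)=0\}$. By Lemma 9 and a finite cover, there are $\eta,t_0,p_0>0$ with the following property. From any state in the set and any current task, $\Psi$ gains at least $\eta$ within time $t_0$ with probability at least $p_0$. By the strong Markov property and the conditional Borel–Cantelli lemma, visits to the set at arbitrarily late times force $\Psi\to\infty$ almost surely.

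If $\Psi\to\infty$, then $\sum_p|v_p|^2\to\infty$, which is the asserted divergence. Otherwise, $v$ and $n$ stay bounded. So does $b$, because $M\dot b=y-b-\sum_pz_pv_p$. Applying the preceding paragraph to a countable exhaustion by compact sets shows that $(v,z)\to0$ almost surely on this event. This proves the alternative for arbitrary initial states.

Finally, $(v,z)\to0$ implies $\lim\Psi\le0$. From $W(0)=Y$ with equal gates, $\Psi(0)>0$, so only divergence is possible. ∎
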